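# Projection-Free Online Learning over Polytopes with Regret Governed by the Comparator's Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization over a polytope in $\mathbb R^n$ that is described by linear equalities and nonnegativity constraints and is accessed through linear optimization. With a constant number of oracle calls per round, the known dimension-free regret bounds are $T^{3/4}$ for convex losses and $T^{2/3}$ for strongly convex losses. The optimal rates in $T$ were known only with polynomial dependence on $n$. We give a randomized method, with two calls per round, whose regret against every comparator $u$ is, with high probability,
$$\tilde O\big(GD^3\sqrt{T\log n}\big)\qquad\text{and}\qquad \tilde O\Big(\frac{(d(u)+1)G^2D^6\log n}{\alpha}\Big)$$
for convex and for $\alpha$-strongly convex losses, respectively. Here $G$ bounds the subgradients, $D$ is the normalized diameter, and $d(u)$ is the dimension of the minimal face containing $u$. For bounded $D$, the first bound is optimal in $T$ and $n$, and the second in $d(u)$, up to powers of $\log T$, among methods that combine vertices. The method stores a convex decomposition. In contrast with the offline problem, we show that every decomposition-invariant method has regret $\Omega(T^{4/7})$ on a polytope where ours has regret $\tilde O(\sqrt T)$.

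## 1 Introduction

We consider online convex optimization over a polytope
$$\mathcal P=\{x\in\mathbb R^n \mid Ax=b,\ x(i)\ge0\ \ \forall i\in\mathcal I\},\qquad \mathcal I\subseteq[n],\tag{1}$$
which is not a single point. In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal P$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. Subgradients on $\mathcal P$ have Euclidean norm at most $G$. The adversary may choose $f_t$ after seeing $x_t$. The regret against $u\in\mathcal P$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$

Let $\mathcal V$ be the vertex set and $D$ the Euclidean diameter of $\mathcal P$. As in [7], we scale $\mathcal P$ so that $v(i)\in\{0\}\cup[1,\infty)$ for all $v\in\mathcal V$ and $i\in\mathcal I$. We write $d(u)$ for the dimension of the minimal face containing $u$.

For a vertex $v$, let $m_v$ be the indicator vector of $\{i\in\mathcal I: v(i)=0\}$. Garber [7] calls $\langle m_v,v'\rangle$ the *opening mass* of $v'$ at $v$. A vertex is determined by its tight constraints, so
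$$\langle m_v,v\rangle=0,\qquad \langle m_v,v'\rangle\ge1\quad\text{for all } v'\in\mathcal V\setminus\{v\}.\tag{2}$$
Our bounds involve
$$h=\max_{v,v'\in\mathcal V}\|m_v-m_{v'}\|_1,\qquad \Lambda=Dh^{3/2}\log(en).$$
The scaling gives $1\le h\le\min\{n,D^2\}$, and hence $1\le \Lambda\le D^2h\log(en)\le D^4\log(en)$. The notation $\tilde O$ hides only universal constants and powers of $\log(T/\zeta)$, where $\zeta$ is the failure probability.

Our algorithms know $\mathcal I,T,G,D,h$, and they never read $A$ or $b$. They call an oracle that returns a vertex minimizing a linear function over $\mathcal P$, or over the face on which specified coordinates in $\mathcal I$ vanish. A call of the second kind is a call of the first kind with prohibitive costs on those coordinates [7, 9]. It also detects whether the face is empty.

Hazan and Kale [10] obtained regret $O(GDT^{3/4})$ with one call per round on any compact convex set. The exponent drops to $2/3$ for strongly convex losses [15, 19] and, with dependence on the dimension, for smooth losses [11]. Weibel, Gaillard, Koolen and Taylor [21] and Aggarwal [1] recently proved that $T^{3/4}$ is optimal for general convex sets in high dimension. The bound of [21] holds already on a simplex if the learner is a span method. Following the perturbed leader [14] gives $\sqrt T$ regret for linear losses that are fixed before the learner draws its vertex. This does not extend to convex losses, because $g_t$ depends on the point played.

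For polytopes, Garber and Hazan [8] used a mass transfer argument to obtain a linear rate offline, regret $\sqrt{nT}$ for convex losses, and regret $n\log T$ for strongly convex losses. The explicit factor $n$ has since been removed from the offline rate. Garber and Meshi [9] did so for 2-level polytopes. Garber [7] did so for every polytope (1), replacing $n$ by the dimension of the optimal face. Both methods are *decomposition-invariant*: they discard the representation of the iterate as a combination of vertices. Section 2.1 of [7] explains why that representation obstructs the existing analyses.

To our knowledge, two questions remained open for the online problem:

1. Is $\sqrt T$ regret possible on every polytope (1) without an explicit polynomial factor in $n$?
2. Can the dimension of the comparator's face replace $n$ in the logarithmic regret bound?

We answer both affirmatively, up to logarithmic factors. Our contributions are as follows.

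1. With one call per round we obtain regret $\tilde O(GD\sqrt{\Lambda T})$ (Theorem 2). Up to logarithms, this is at most the bound of [8] with $n$ replaced by $h$. The opening mass is used here to isolate vertices under a random perturbation.
2. With two calls per round, and without knowing $\alpha$ or $d(u)$, we obtain in addition regret $\tilde O((d(u)+1)G^2D^2\Lambda/\alpha)$ for all $u$ simultaneously (Theorem 3). This rests on a mass transfer lemma for explicit decompositions that avoids the obstruction in [7].
3. We show that decomposition-invariant methods cannot achieve the first guarantee (Theorem 1). We also show that the factors $\sqrt{\log n}$ and $d(u)$ are necessary for methods that combine vertices (Theorem 4).

| Reference | Feasible set | Convex losses | Strongly convex losses |
|---|---|---|---|
| [10], [15, 19] | compact convex | $GDT^{3/4}$ | $T^{2/3}G^2/\alpha$ |
| [8] | polytope (1) | $GD^2\sqrt{nT}$ | $nD^2G^2/\alpha$ |
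| Theorems 2, 3 | polytope (1) | $GD^2\sqrt{hT\log n}$ | $(d(u)+1)hD^4G^2\log n/\alpha$ |

*Table 1: Regret with $O(1)$ oracle calls per round. Constants, powers of $\log T$ and lower-order terms are omitted.*

The gain is largest for polytopes with sparse vertices and small diameter. We do not claim that the powers of $D$ are optimal, and the strongly convex bound improves on [8] only when $(d(u)+1)\Lambda\ll n$. Our methods store $O(t)$ vertices and use $\tilde O(nt)$ arithmetic operations in round $t$, apart from oracle calls.

Section 2 contains three lemmas and the lower bound for decomposition-invariant methods. Section 3 treats convex losses, Section 4 proves the face-dependent bound, and Section 5 gives the remaining lower bounds.

## 2 Technical Preliminaries

Fix a vertex $v_0$. Our perturbation is the random vector
$$c=\varepsilon_0m_{v_0}+\sum_{i\in\mathcal I}\varepsilon_ie_i,\tag{3}$$
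where the $\varepsilon_i$ are independent with density $\frac12e^{-|z|}$. The first lemma says that, under this perturbation, being nearly best is not much more likely than being best. Shifting the noise to isolate a maximizer is a familiar argument in oracle-efficient learning and privacy [5, 17]. Here the opening mass provides a shift whose size does not depend on $n$.

**Lemma 1 (isolation).** Let $R:\mathcal V\to\mathbb R$ and $\delta>0$, and put $S(v)=R(v)+(h+1)\delta\langle c,v-v_0\rangle$. For every $v\in\mathcal V$,
$$\Pr\big[S(v)>\max S-\delta\big]\le e\cdot\Pr\big[v\text{ is the unique maximizer of }S\big].$$
Moreover, $(h+1)\,\mathbb E\max_{v\in\mathcal V}\langle c,v-v_0\rangle\le6\Lambda$.

*Proof.* Replace $c$ by $c-m_v/(h+1)$. By (2), this raises $S(v)-S(v')$ by at least $\delta$ for every $v'\ne v$. It therefore maps the first event into the second. Since $-m_v=-m_{v_0}+(m_{v_0}-m_v)$, the replacement is realized by translating $(\varepsilon_i)$ by a fixed vector of $\ell_1$ norm at most one. Such a translation changes the density by a factor of at most $e$.

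For the second claim, distinct vertices have distinct vectors $m_v$, so $|\mathcal V|\le(n+1)^h$. Write $\varepsilon_i=\sqrt{2E_i}Z_i$ with independent standard exponentials $E_i$ and standard Gaussians $Z_i$. Given the $E_i$, each sum $\sum_{i\in\mathcal I}\varepsilon_i(v-v_0)(i)$ is a centered Gaussian with variance at most $2D^2\max_iE_i$. Since $\mathbb E\max_{i\in\mathcal I}E_i\le\log(en)$, the expected maximum of these sums is at most
$$2D\sqrt{\log(en)\log|\mathcal V|}\le2D\sqrt h\log(en).$$
Also $0\le\langle m_{v_0},v-v_0\rangle\le D\sqrt h$, so the term with $\varepsilon_0$ adds at most $D\sqrt h$. Finally, $h+1\le2h$. ∎

The second lemma says that a halfspace which avoids all samples with a margin has small probability, even if it is chosen after the samples are seen. The proof is the PAC-Bayes margin argument of [16], applied to adaptively chosen distributions.

**Lemma 2 (sampling with a margin).** Let $y_1,\dots,y_\tau$ be an adapted sequence in a finite subset of a Euclidean unit ball, and let $p_s$ be the law of $y_s$ given the past. Fix $r\ge1$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, every $\omega$ with $\|\omega\|\le r$ and $\max_s\langle\omega,y_s\rangle\le1$ satisfies
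$$\sum_{s=1}^\tau p_s\{y:\langle\omega,y\rangle\ge3\}\le6r^2\log(4\tau/\zeta).$$

*Proof.* For a vector $a$, let $H_a=\{y:\langle a,y\rangle>2\}$ and $X(a)=\sum_sp_s(H_a)$. Let $E$ be the random set of those $a$ for which $H_a$ contains no sample. Since $e^p(1-p)\le1$, successive conditioning gives $\mathbb E[e^{X(a)}\mathbf 1_{a\in E}]\le1$ for each fixed $a$.

Let $\pi_0=N(0,\sigma^2I)$ with $\sigma^{-2}=2\log(4\tau)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$,
$$\int_Ee^{X}\,d\pi_0\le1/\zeta.\tag{4}$$

Fix such an outcome and any $\omega$ as in the statement, and let $\pi=N(\omega,\sigma^2I)$. For $\|y\|\le1$, each of the events $\pm\langle a-\omega,y\rangle\ge1$ has $\pi$-probability at most $1/(4\tau)$. Thus $\pi(E)\ge3/4$.

Let $\pi'$ be $\pi$ conditioned on $E$. If $\langle\omega,y\rangle\ge3$, then $\pi'\{a:y\in H_a\}\ge1/2$. The sum in the statement is therefore at most $2\int X\,d\pi'$. By Jensen's inequality and (4),
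$$\int X\,d\pi'\le \mathrm{KL}(\pi'\|\pi_0)+\log(1/\zeta).$$
Since $\log(d\pi/d\pi_0)=(\|\omega\|^2/2+\langle a-\omega,\omega\rangle)/\sigma^2$ and $r^2/\sigma^2\ge2\log4$,
$$\mathrm{KL}(\pi'\|\pi_0)\le\log\frac43+\frac{r^2}{2\sigma^2}+\frac{4r}{3\sigma}\le\frac{3r^2}{2\sigma^2}=3r^2\log(4\tau).$$
Combining these bounds proves the lemma. ∎

The third tool concerns mass transfer. Lemma 1 of [7] shows that *some* decomposition of a point $\bar x$, depending on $u$, can be turned into one of $u$ by moving mass $\sqrt{d(u)+1}\,\|\bar x-u\|$. We need a decomposition that is computed before $u$ is known. We obtain one by thresholding $\bar x$ first.

In the following construction and lemma, vector inequalities refer only to coordinates in $\mathcal I$, and positive parts are set to zero outside $\mathcal I$. Given $\bar x\in\mathcal P$, an integer $N\ge1$ and $\Delta\in(0,1/2]$, put
$$\theta=D/\sqrt N,\qquad a=(\bar x-2\theta\mathbf 1)_+,\qquad \mathcal F=\{x\in\mathcal P: x(i)=0\text{ for all }i\in\mathcal I\text{ with }a(i)=0\}.$$
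If $\mathcal F\neq\emptyset$, start from $\rho_0=0$ and compute, for $k=1,\dots,N$,
$$w_k\in\operatorname*{argmin}_{w\in\mathcal V\cap\mathcal F}\langle(\rho_{k-1})_+,w\rangle,\qquad \rho_k=\rho_{k-1}+(1-\Delta)w_k-a.\tag{5}$$
This is an instance of Blackwell's approachability iteration [2]. Let $\mathcal N$ be the set of probability vectors in $\mathbb R^N$ with entries at most $(1-\Delta)/(\Delta N)$. For $\nu\in\mathcal N$ and $y\in\mathcal P$, define
$$\Psi(\nu,y)=\sum_{k=1}^N\Big(\frac{1-\Delta}{N}-\Delta\nu(k)\Big)w_k+2\Delta y.\tag{6}$$
These points lie in $\mathcal P$, and any two of them are within distance $3\Delta D$.

**Lemma 3 (mass transfer after thresholding).** Let $u$ be a convex combination of $s$ vertices, and suppose that
$$\Delta\ge3s\theta+\frac{\|\bar x-u\|^2}{4\theta}.$$
Then $\mathcal F\ne\emptyset$, and $u=\Psi(\nu,y)$ for some $\nu\in\mathcal N$ and $y\in\mathcal P$.

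*Proof.* We use the following trimming operation twice. Let $z$ be a nonnegative combination of vertices and let $z'\ge0$. By removing total weight at most $\|(z-z')_+\|_1$, we can make the combination at most $z'$. Indeed, treat the violated coordinates in turn, and reduce the weights of vertices that are positive in the current coordinate. Each unit of weight removed lowers that coordinate by at least one and raises no other. We also use
$$\sum_{i\in\mathcal I}\big(|\bar x(i)-u(i)|-\theta\big)_+\le\frac{\|\bar x-u\|^2}{4\theta}.\tag{7}$$

Write $u=\sum_{j\le s}\gamma_ju_j$. The combination $\sum_j(\gamma_j-3\theta)_+u_j$ has weight at least $1-3s\theta$. It is at most $(u-3\theta\mathbf 1)_+$, because in each of its positive coordinates some vertex with entry at least one has lost weight $3\theta$. Trim it to be at most $a$. By (7), weight at least $1-\Delta$ remains. Hence some $y^*\in\mathcal P$ satisfies $(1-\Delta)y^*\le a$, and in particular $y^*\in\mathcal F$.

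It follows that $\rho_k\le(\rho_{k-1})_++(1-\Delta)(w_k-y^*)$. The choice of $w_k$ gives $\langle(\rho_{k-1})_+,w_k-y^*\rangle\le0$, so
$$\|(\rho_k)_+\|^2\le\|(\rho_{k-1})_+\|^2+D^2 .$$
Thus $z=\frac{1-\Delta}{N}\sum_kw_k$ satisfies $z\le a+\theta\mathbf 1$. On $\mathcal I$ it vanishes wherever $a$ does, so $z\le(\bar x-\theta\mathbf 1)_+$.

Now trim $z$ to be at most $u$. By (7), this removes weight at most $\Delta$. Remove more if necessary, so that exactly $\Delta$ is removed, and write the removed weights as $\Delta\nu$ with $\nu\in\mathcal N$. The resulting combination $z''$ satisfies $u-z''\ge0$ and $A(u-z'')=2\Delta b$. Therefore $y=(u-z'')/(2\Delta)$ belongs to $\mathcal P$. ∎

### 2.1 An obstacle for decomposition-invariant methods

Fix a constant $q$. We call a learner *vertex-based* if it acquires at most $q$ vertices per round and plays a point of $\mathcal P$ in the affine hull of those acquired so far. It may know $\mathcal P$ and choose its vertices by any rule, possibly randomized.

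We call such a learner *decomposition-invariant* if, for $t\ge2$, the point $x_t$ lies in the affine hull of $x_{t-1}$ and the vertices acquired in round $t$. This covers the forward, away, pairwise and opening steps of [7, 9], with arbitrary linear objectives and step sizes. Constants in our lower bounds may depend on $q$.

**Theorem 1.** For every $T$ there is a polytope (1) with 0/1 vertices, $D=2$ and $n=O(T^{9/7})$, on which every decomposition-invariant learner can be forced to have regret $\Omega(GT^{4/7})$.

*Proof.* Take $G=1$ and set $K=\lceil T^{2/7}\rceil+1$ and $\epsilon=1/(4\sqrt qK^{3/2})$. Let $z$ range over a simplex whose coordinates form $K$ groups of size $qT+1$. Let $y(a)$ be the total mass of group $a$, and let $\mathcal P$ consist of the pairs $x=(y,z)$.

The adversary marks at most $K-1$ groups. It uses the linear loss whose gradient is the normalized restriction of $x_t$ to the $z$-coordinates and the marked $y$-coordinates. The learner's loss is at least $\|z_t\|$, and at least $y_t(a)$ for each marked group $a$. A vertex that is never acquired and lies in an unmarked group has total loss zero.

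Groups are marked in at most $K-1$ phases of $K^2$ rounds each. Whenever no phase is running, the limit has not been reached, and the learner plays $(y,z)$ with $\|z\|\le\epsilon$, a phase starts in that round. The adversary then marks a group $a$ with
$$y(a)\ge\frac1{2K},\qquad\|z_a\|^2\le2\epsilon^2y(a),$$
where $z_a$ is the restriction of $z$ to the group. Such a group exists, since the groups meeting the first condition carry more than half of the mass.

In any round $t$ of this phase, $z_t$ equals a scalar multiple $\mu z$ outside a set $J$ of at most $qK^2$ coordinates. If $z_t$ has mass at least $1/2$ on $J$, then $\|z_t\|\ge1/(2\sqrt qK)$. Otherwise $\mu\ge1/2$, and
$$y_t(a)\ge\tfrac12\big(y(a)-\sqrt qK\|z_a\|\big)\ge\frac{y(a)}4\ge\frac1{8K}.$$
Each round of a phase therefore costs at least $1/(8\sqrt qK)$.

If $K-1$ phases are completed, the regret is $\Omega(K^2)$. If not, every round costs at least $\epsilon/2$, and the regret is $\Omega(TK^{-3/2})$. Both quantities are $\Omega(T^{4/7})$. ∎

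## 3 Algorithm for Convex Losses

In the algorithms and proofs of Sections 3 and 4 we divide the losses by $GD$. Thus $G=1/D$, and $|\langle g_t,x-x'\rangle|\le1$ for all $x,x'\in\mathcal P$.

Algorithm 1 draws one perturbed leader per round and adds it to a pool. It plays a weighted average of the pool. The weights follow the Prod update [3] with an additive floor, in the spirit of fixed share [12].

> **Algorithm 1: Aggregation of perturbed leaders**
>
> Input: horizon $T$, failure probability $\zeta\in(0,1)$, vertex $v_0$.
>
> Set $\ell=\log(4T^2/\zeta)$, $\ \kappa=4\ell\max\{1,\sqrt{T/\Lambda}\}$, $\ \eta=2\ell/\kappa$, $\ \delta=7\kappa\ell$.
>
> For $t=1,\dots,T$:
> 1. Draw a fresh copy $c_t$ of (3) and compute $v_t\in\operatorname{argmin}_{v\in\mathcal V}\big\langle\sum_{s<t}g_s-(h+1)\delta c_t,\,v\big\rangle$. Set $\lambda_t(t)=1$.
> 2. Play $x_t=\sum_{s=1}^t\lambda_t(s)v_s\big/\sum_{s=1}^t\lambda_t(s)$ and receive $g_t$.
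> 3. For $1\le s\le t$, set $\lambda_{t+1}(s)=\lambda_t(s)\big(1+\eta\langle g_t,x_t-v_s\rangle\big)+1$.

**Theorem 2.** For any adaptively chosen vectors $g_t$ with $\|g_t\|\le G$, with probability at least $1-\zeta$, Algorithm 1 satisfies
$$\max_{u\in\mathcal P}\sum_{t=1}^T\langle g_t,x_t-u\rangle\le280\,GD\sqrt{\Lambda T}\,\log^2(4T^2/\zeta).$$

The proof has three steps. First, a vertex in the pool cannot gain much on the learner over a short interval. Second, by Lemma 2, neither can most vertices that might have been sampled just before that interval. Third, every large increase of the perturbed maximum regret requires a gain by a vertex that was nearly best just before. Lemma 1 converts this into a statement about the sampling probabilities.

*Proof.* If $T\le\Lambda$, the sum is at most $T\le\sqrt{\Lambda T}$. Assume $T>\Lambda$. For an interval $J$ of rounds, put
$$R_J(v)=\sum_{t\in J}\langle g_t,x_t-v\rangle,\qquad R_t=R_{(0,t]}.$$
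It suffices to bound $\max_{v\in\mathcal V}R_T(v)$. Let $p_s$ be the law of $v_s$ given the past.

A *dyadic interval* has the form $J=(i2^j,(i+1)2^j]$. Let $J^-$ be the interval of the same length immediately before $J$, and let $\mathcal D$ be the family of dyadic $J$ with $J^-\cup J\subseteq(0,T]$. At most $\log_2T$ lengths occur in $\mathcal D$, so $\sum_{J\in\mathcal D}|J|\le T\log_2T$.

*Step 1: vertices in the pool.* The choice of $x_t$ gives $\sum_s\lambda_t(s)\langle g_t,x_t-v_s\rangle=0$. The total weight therefore grows only through the added ones. Since $\eta\le1/2$, every weight lies in $[1,(T+1)^2]$. If $s$ precedes $J$, it follows that
$$\prod_{t\in J}\big(1+\eta\langle g_t,x_t-v_s\rangle\big)\le(T+1)^2\le e^\ell.$$
Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$R_J(v_s)\le\frac\ell\eta+\eta|J|\le\kappa\qquad\text{whenever }|J|\le\frac{\kappa^2}{4\ell}.\tag{8}$$

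*Step 2: vertices that might have been sampled.* We claim that, with probability at least $1-\zeta$,
$$\frac1{|J|}\sum_{s\in J^-}p_s\{v:R_J(v)\ge3\kappa\}\le\frac{24\ell|J|}{\kappa^2}\qquad\text{for all }J\in\mathcal D.\tag{9}$$
If $|J|<3\kappa$, the left side is zero. If $|J|>\kappa^2/(4\ell)$, the right side exceeds one. At most $T$ intervals remain. For each of them, set
$$\hat v=\frac1{\sqrt2}\Big(\frac{v-v_0}D,\,1\Big),\qquad\omega=\frac{\sqrt2}\kappa\sum_{t\in J}\big(-Dg_t,\ \langle g_t,x_t-v_0\rangle\big).$$
Then $\|\hat v\|\le1$, $\|\omega\|\le2|J|/\kappa$ and $\langle\omega,\hat v\rangle=R_J(v)/\kappa$. By (8), $\langle\omega,\hat v_s\rangle\le1$ for all $s\in J^-$.

Apply Lemma 2 to the samples $\hat v_s$, $s\in J^-$, with $r=2|J|/\kappa$ and failure probability $\zeta/T$. That lemma is uniform in $\omega$, so $\omega$ may depend on later rounds. A union bound proves (9).

*Step 3: the perturbed maximum.* Fix a run that satisfies (9). Draw one further copy $c$ of (3). From here on, expectations refer only to $c$. Define
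$$S_t(v)=R_t(v)+(h+1)\delta\langle c,v-v_0\rangle,\qquad M_t=\max_{v\in\mathcal V}S_t(v),\qquad K=\Big\lfloor\frac{\max_{0\le t\le T}M_t-M_0}\delta\Big\rfloor.$$
Both $S_t(v)$ and $M_t$ change by at most one per round. In round $s$ the algorithm maximizes $S_{s-1}$ with $c_s$ in place of $c$. Lemma 1 therefore gives
$$\Pr\big[S_{s-1}(v)>M_{s-1}-\delta\big]\le e\,p_s(v).\tag{10}$$

For $0\le k\le K$, let $b_k$ be the first time $t$ at which $M_t\ge M_0+k\delta$. Fix $k\ge1$ and a maximizer $v$ of $S_{b_k}$. Let $a$ be the last time before $b_k$ at which
$$S_a(v)\le M_0+(k-1)\delta+1 .$$
This inequality holds at time $b_{k-1}$, so $a\ge b_{k-1}$. We have $R_{(a,b_k]}(v)\ge\delta-1$. Also, for every $s\in(a,b_k]$,
$$S_{s-1}(v)>M_0+(k-1)\delta>M_{s-1}-\delta.\tag{11}$$

Call a dyadic interval $J$ *admissible* if $J^-\cup J\subseteq(a,b_k]$. The maximal admissible intervals partition $(a+1,b_k]$. At most three of them have any given length $\tau$. Indeed, the dyadic parent of such an interval is not admissible. So either the interval is the left half of the parent containing $b_k+1$, or its left endpoint is one of the two multiples of $\tau$ in $[a+\tau,a+3\tau)$.

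The partition thus has at most $3\log_2T$ members. Their values $R_J(v)$ sum to at least $\delta-2\ge9\kappa\log_2T$. Hence some admissible $J$ has $R_J(v)\ge3\kappa$, and (11) holds throughout $J^-$.

This interval lies in $(b_{k-1},b_k]$, so different values of $k$ give different intervals. Consequently,
$$K\le\sum_{J\in\mathcal D}\frac1{|J|}\sum_{s\in J^-}\ \sum_{v:\,R_J(v)\ge3\kappa}\mathbf 1\big[S_{s-1}(v)>M_{s-1}-\delta\big].$$
Taking expectations and applying (10) and (9) gives
$$\mathbb EK\le\frac{24e\,\ell\,T\log_2T}{\kappa^2}\le3\Lambda .$$
Finally, $\mathbb Ec=0$, and $\mathbb EM_0\le6\delta\Lambda$ by Lemma 1. Therefore
$$\max_vR_T(v)\le\mathbb EM_T\le\mathbb EM_0+\delta(1+\mathbb EK)\le10\delta\Lambda=280\ell^2\sqrt{\Lambda T}.\qquad∎$$

**Remark 1.** This proof uses the description (1) only through (2) and the definition of $h$. For an arbitrary 0/1 polytope, (2) holds after the lifting $v\mapsto(v,\mathbf 1-v)$. Algorithm 1 thus has regret $\tilde O(GD^3\sqrt{T\log(en)})$ on every 0/1 polytope, whatever the number or conditioning of its facets.

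## 4 Algorithm with Face-Dependent Regret

### 4.1 The algorithm and its guarantee

Suppose that we know a point $\bar x$ near $u$. Lemma 3 places $u$ in a family (6) with small $\Delta$. We can learn its two arguments separately, using Algorithm 1 for the forward part $y$ and entropic regularization for the away part $\nu$. Both regrets are then multiplied by $O(\Delta)$.

Following Cutkosky and Orabona [4], we take $\bar x$ to be an average of our own earlier plays. We combine the possible values of $N$ and $\Delta$ by Prod with several learning rates [6].

Assume $T\ge2$, and let $L=\lceil\log_2T\rceil$ and $\mathcal H=\{2^{-1},\dots,2^{-L}\}$. Epoch $j\ge0$ consists of the rounds $2^j,\dots,2^{j+1}-1$, truncated at $T$.

> **Algorithm 2: Aggregation over thresholded decompositions**
>
> For each epoch $j$, with $\tau=2^j$:
> 1. If $j\ge2$, let $\bar x$ be the average play in epoch $j-2$. For every $\Delta\in\mathcal H$ and every $N\in\{1,2,4,\dots\}$ with $N\le\tau/(4L)$, compute (5) in advance, during epoch $j-1$. Discard the pairs whose face is empty.
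> 2. Restart Algorithm 1 with horizon $\tau$ and failure probability $\zeta/T$. Feed it the vectors $g_t$, and denote its outputs by $y_t$.
> 3. Use $y_t$ as the proposal of one expert. For each retained pair $(N,\Delta)$, add an expert that proposes $\Psi(\nu_t,y_t)$, where
> $$\nu_t=\operatorname*{argmax}_{\nu\in\mathcal N}\ \sum_{k=1}^N\nu(k)\Big(\sum_{s=\tau}^{t-1}\langle g_s,w_k\rangle-\sqrt\tau\log\nu(k)\Big).$$
> 4. Let $x_t^e$ be the proposal of expert $e$. In round $t$, with $\eta$ ranging over $\mathcal H$, play
> $$x_t=\frac{\sum_{e,\eta}\eta W_t(e,\eta)x_t^e}{\sum_{e,\eta}\eta W_t(e,\eta)},\qquad W_t(e,\eta)=\prod_{s=\tau}^{t-1}\big(1+\eta\langle g_s,x_s-x_s^e\rangle\big).$$

Step 1 uses at most $L\cdot2\tau/(4L)=\tau/2$ calls, which is one per round of epoch $j-1$. The vertex $v_0$ is obtained with the spare call in round 1. The algorithm therefore makes at most two calls per round.

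The vector $\nu_t$ consists of exponential weights capped at $(1-\Delta)/(\Delta N)$, and is found by sorting [20]. Every play is an explicit convex combination of oracle outputs.

**Theorem 3.** With probability at least $1-\zeta$, Algorithm 2 satisfies, simultaneously for all $u\in\mathcal P$,
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\tilde O\Big(GD\sqrt\Lambda\,\min\big\{\sqrt T,\ \sqrt{sQ}+sD\big\}\Big),\tag{12}$$
where $s=d(u)+1$ and $Q=\sum_{t=1}^T\|x_t-u\|^2$. If the losses are $\alpha$-strongly convex, then on the same event
$$\mathrm{Reg}_T(u)\le\tilde O\Big(\frac{(d(u)+1)G^2D^2\Lambda}{\alpha}\Big)\qquad\text{for all }u\in\mathcal P.\tag{13}$$

### 4.2 Proof of Theorem 3

We first compare the algorithm with its experts, and then find a good expert for each $u$. Until the final summation, sums over $t$ range over one epoch.

**Lemma 4 (regret against an expert).** For every expert $e$, the numbers $r_t=\langle g_t,x_t-x_t^e\rangle$ satisfy
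$$\sum_tr_t\le\tilde O\Big(1+\sqrt{\textstyle\sum_tr_t^2}\Big).$$

*Proof.* The choice of $x_t$ keeps $\sum_{e,\eta}W_t(e,\eta)$ constant, and this constant is at most $L(L^2+1)$. Taking logarithms as in (8) gives
$$\sum_tr_t\le\frac{\log(L(L^2+1))}\eta+\eta\sum_tr_t^2\qquad\text{for all }\eta\in\mathcal H.$$
Since $\sum_tr_t^2\le T$, the set $\mathcal H$ contains a value within a factor of two of $\min\{1/2,(\sum_tr_t^2)^{-1/2}\}$. Use that value. ∎

By Theorem 2 and a union bound, with probability at least $1-\zeta$, every epoch satisfies
$$\max_{y\in\mathcal P}\sum_t\langle g_t,y_t-y\rangle\le\tilde O(\sqrt{\Lambda\tau}).\tag{14}$$
For this purpose a truncated last epoch is padded with zero vectors. We work on this event, which does not depend on $u$.

**Lemma 5 (a good expert).** Fix $u\in\mathcal P$ and an epoch $j\ge2$. Put $s=d(u)+1$ and
$$\theta^*=\max\Big\{\frac{\|\bar x-u\|}{\sqrt s},\ D\sqrt{\frac{8L}\tau}\Big\},\qquad\Delta^*=4s\theta^*.$$
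Some expert $e$ satisfies $\|x_t^e-u\|\le6\Delta^*D$ throughout the epoch, and
$$\sum_t\langle g_t,x_t^e-u\rangle\le\tilde O(\Delta^*\sqrt{\Lambda\tau}).$$

*Proof.* If $\Delta^*>1/2$, the expert $y_t$ works, by (14).

Otherwise $\theta^*\le1\le D$. Let $N$ be the smallest power of two with $N\ge(D/\theta^*)^2$. Then $N\le\tau/(4L)$, and $\theta=D/\sqrt N$ lies in $(\theta^*/\sqrt2,\theta^*]$. Since $1/T\le\Delta^*\le1/2$, there is $\Delta\in\mathcal H\cap[\Delta^*,2\Delta^*)$. These choices give
$$3s\theta+\frac{\|\bar x-u\|^2}{4\theta}\le4s\theta^*\le\Delta.$$
By Carathéodory's theorem, $u$ is a convex combination of $s$ vertices. Lemma 3 shows that the pair $(N,\Delta)$ is retained and that $u=\Psi(\nu,y)$ for some $\nu,y$. For the corresponding expert,
$$x_t^e-u=\Delta\sum_k\big(\nu(k)-\nu_t(k)\big)w_k+2\Delta(y_t-y),\tag{15}$$
which has norm at most $3\Delta D\le6\Delta^*D$.

We now use the standard bound for following the regularized leader [18]. With 1-Lipschitz losses and a $\sigma$-strongly convex regularizer of range $B$, both in the same norm, the regret over $\tau$ rounds is at most $B+\tau/\sigma$. On $\mathcal N$ with the $\ell_1$ norm we have $\sigma=\sqrt\tau$ and $B\le\sqrt\tau\log N$. Hence
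$$\sum_t\sum_k\big(\nu(k)-\nu_t(k)\big)\langle g_t,w_k\rangle\le\sqrt\tau\,(1+\log N).$$
Together with (14) and (15), this proves the lemma. ∎

*Proof of Theorem 3.* Apply Lemma 4 to the expert $y_t$, use (14), and sum over epochs. This gives the bound $\tilde O(\sqrt{\Lambda T})$ in (12).

For the other bound, let $Q_j$ be the contribution of epoch $j$ to $Q$. For $j\ge2$, Jensen's inequality gives $\|\bar x-u\|^2\le4Q_{j-2}/\tau$. Therefore
$$\Delta^*\sqrt\tau\le8\sqrt{sQ_{j-2}}+12sD\sqrt L.$$
For the expert of Lemma 5, the bound $\|g_t\|\le1/D\le1$ gives
$$\sqrt{\textstyle\sum_tr_t^2}\le\sqrt{Q_j}+6\Delta^*\sqrt\tau.$$
By Lemmas 4 and 5, epoch $j$ contributes at most
$$\tilde O\Big(\sqrt{Q_j}+\sqrt\Lambda\big(\sqrt{sQ_{j-2}}+sD\big)\Big)\le\tilde O\Big(\sqrt\Lambda\big(\sqrt{sQ}+sD\big)\Big).$$
The first two epochs contribute at most three, and there are at most $L+1$ epochs. Summing and restoring the factor $GD$ proves (12).

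If the losses are $\alpha$-strongly convex, then for some $C=\tilde O(GD\sqrt\Lambda)$,
$$\mathrm{Reg}_T(u)\le C\sqrt{sQ}+CsD-\frac\alpha2Q\le\frac{sC^2}{2\alpha}+CsD.$$
Strong convexity along a diameter of $\mathcal P$ gives $D\le2G/\alpha$, and (13) follows. ∎

## 5 Lower Bounds for Vertex-Based Methods

Both of our algorithms are vertex-based in the sense of Section 2.1. The next theorem shows that their dependence on $n$ for convex losses, and on $d(u)$ for strongly convex losses, is needed within this class. Like the classical Frank-Wolfe lower bound [13], it uses the fact that a point of the simplex with $k$ nonzero entries has norm at least $1/\sqrt k$.

**Theorem 4.** Let $T\ge2$.

(a) For every integer $1\le m\le\sqrt T$ there is a polytope (1) with $D=h=2$ and $\log n=\Theta(m\log T)$, on which every vertex-based learner can be forced to have regret
$$\Omega\big(G\sqrt{mT}\big)=\Omega\big(G\sqrt{T\log n/\log T}\big).$$

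(b) For every integer $s$ with $q\le s^2\le T$, every vertex-based learner on the simplex in $\mathbb R^{s^2+s}$ can be forced to have regret $\Omega(s)$ against some $u$ with $d(u)=s-1$. The losses are 1-strongly convex, with $G=2$.

*Proof.* (a) Take $G=1$ and a complete tree of depth $m+1$ and arity $qT+1$. Let $z$ range over the simplex on its leaves. For each node $a$ of depth $1,\dots,m$, add a coordinate $y(a)$, outside $\mathcal I$, equal to $m^{-1/2}$ times the mass below $a$.

Use $m$ phases of length $\tau=\lfloor T/m\rfloor\ge m$, with zero losses afterwards. Let $a_0$ be the root. Just before phase $j$, choose a child $a_j$ of $a_{j-1}$ below which no leaf has been acquired. During that phase use
$$f_t(y,z)=\frac1{\sqrt2}\Big(\frac{\langle z_t,z\rangle}{\|z_t\|}-y(a_j)\Big).$$
The comparator is a leaf below $a_m$ that is never acquired.

If $z_t$ has mass $\mu$ below $a_j$, that mass lies on at most $q\tau$ leaves. The regret in round $t$ is therefore at least
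$$\frac1{\sqrt2}\Big(\frac\mu{\sqrt{q\tau}}+\frac{1-\mu}{\sqrt m}\Big)\ge\frac1{\sqrt{2q\tau}}.$$
Summing over the $m\tau$ rounds gives $\Omega(\sqrt{mT})$.

(b) In the first $T_0=\lfloor s^2/q\rfloor$ rounds, use $f_t(x)=\frac12\|x\|^2+\langle x_t,x\rangle/\|x_t\|$. At most $s^2$ vertices are acquired in these rounds, so $\|x_t\|\ge1/s$. Let $u$ be uniform on $s$ vertices that were not acquired. Each of these rounds contributes at least $1/s-1/(2s)$ to the regret against $u$. In the remaining rounds use $f_t(x)=\frac12\|x-u\|^2$, whose contribution is nonnegative. The regret is at least $T_0/(2s)\ge s/(4q)$. ∎
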